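\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{Worst-Case Frequency Correlation for Spatial Equalization in Wideband Fluid Antenna System under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial equalization places the $N$ antennas of a wideband fluid antenna system on $M$ ports so that the weakest of $K$ subcarriers is as strong as possible. This work determines what it can guarantee under Rayleigh fading when the frequency correlation is arbitrary. First, we prove a correlation inequality for zero-mean, circularly symmetric Gaussian channels with any space-frequency covariance. For a given array with maximum ratio combining, the probability that no subcarrier is faded is at least the product of the per-subcarrier probabilities. More generally, independent subcarriers minimize, in the convex order, every integrable sum of nondecreasing functions of the subcarrier gains. The analogue for real Gaussian variables is false. The method also gives a sharp measure version of Ball's complex plank theorem. Second, for independent and identically distributed (i.i.d.) ports, fixed $N$ and $M\to\infty$, we find the worst-case max-min gain, uniformly in $K$. It is asymptotic to the solution of $Q_N(t)^K=M^{-N}$, where $Q_N$ is the Gamma tail function, and independent subcarriers attain it. Third, we give finite-size results. For i.i.d.\ ports we obtain the exact worst-case outage of one antenna. We also obtain the required number of antennas to within one, provided that the threshold is below the mean port gain and that there are enough ports. For correlated ports we prove an outage bound in terms of an effective number of ports.
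\end{abstract}

\begin{IEEEkeywords}
Fluid antenna system, spatial equalization, outage probability, Gaussian correlation inequality, convex order.
\end{IEEEkeywords}

\section{Introduction}
A fluid antenna system (FAS) obtains diversity by choosing where its antennas sample the field~\cite{wong}. Over a narrow band, the resulting gain is a maximum of correlated fading variables, and its outage and scaling behavior have been studied in detail~\cite{new,smith}. Over a wide band, one choice of positions has to serve all subcarriers at once, and the benefit of movement is less well understood~\cite{dong,irshad}.

Dong, Wan, Li, Qiu and Caire~\cite{dong} pointed out that moving an antenna tends to carry a deep fade to another frequency instead of removing it. They proposed \emph{spatial equalization} (SE), which selects $N$ of $M$ ports so as to maximize the smallest combined subcarrier gain. They solved it by mixed-integer linear programming (MILP) and by a greedy method, and reported large gains in simulation. These gains depend on how the fades of different subcarriers are coupled, and the coupling changes from one environment to another. It is therefore natural to ask which frequency correlation is least favorable, and how many antennas and ports suffice for all of them.

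The basic quantity is the probability that a given array has no faded subcarrier. The standard estimate for general correlation is the union bound, which is void once the expected number of fades exceeds one. This excludes the regime in which port selection is useful, because selection looks for a rare fade-free array among many arrays that have fades.

The classical Gaussian inequalities concern the opposite event. The theorems of Khatri~\cite{khatri}, \v{S}id\'ak~\cite{sidak67} and Royen~\cite{royen} bound from below the probability that all gains are \emph{small}. By complementation they settle our question for two subcarriers, but not for three. In fact, for real Gaussian variables, the probability that all magnitudes are \emph{large} can be less than the product of the marginal probabilities~\cite{sidak71}. Product bounds for this event are available under structural assumptions, such as total positivity~\cite{karlin} or infinite divisibility of the squared variables~\cite{eisenbaum}; see also~\cite{edelmann}. For complex Gaussian variables with arbitrary covariance, two related facts are known. One is the product inequality for even moments, which comes from permanent inequalities~\cite{marcus,arias}. The other is Ball's complex plank theorem~\cite{ball,ortega,glazyrin}, which amounts to the one-antenna product bound at the level of exponents as the thresholds tend to infinity. To our knowledge, the product bound itself has not been proved for arbitrary covariance, even for one antenna.

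This paper proves that bound and uses it to find the worst case of SE. There are three parts.
\begin{enumerate}
\item \textit{Correlation inequality}: For every Rayleigh channel and every fixed array, the probability of having no fade is at least its value for independent subcarriers with the same marginals (Corollary~\ref{cor:product}). This is a special case of a comparison in the convex order (Theorem~\ref{thm:convex}). The same method gives the least possible measure of the part of a sphere that a family of complex planks leaves uncovered (Theorem~\ref{thm:plank}).
\item \textit{Worst-case value of SE}: For i.i.d.\ ports, fixed $N$ and $M\to\infty$, we determine the max-min gain that can be guaranteed over all frequency correlations, including its leading constant and uniformly in $K$ (Theorem~\ref{thm:value}). The proof shows that the first-moment prediction for port selection is correct for every frequency correlation.
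\item \textit{Finite-size design rules}: For i.i.d.\ ports, we give the exact worst-case outage of one antenna. For thresholds below the mean port gain and under an explicit condition on $M$, we give the required number of antennas to within one (Theorem~\ref{thm:finite}). For correlated ports we give an outage bound (Theorem~\ref{thm:ports}).
\end{enumerate}

Section~II describes the model. Section~III presents the correlation inequality, and Section~IV applies it to SE. Section~V evaluates the bounds, and Section~VI concludes. The longer proofs are in the appendices.

\textit{Notation}: Vectors and matrices are in bold, $(\cdot)^H$ is the conjugate transpose, and $\preceq$ is the positive semidefinite order. For a vector $\bx$, $|\bx|^2$ is the vector of squared moduli of its entries and $\|\bx\|$ is its Euclidean norm. We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. The submatrix of $\bX$ with row set $J$ is $\bX_J$. A function on $\R_+^n$ is nondecreasing if it is so in each coordinate. All sets and functions are Borel.

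\section{System Model}
\subsection{Space-Frequency Channel}
The space-frequency grid (SFG) $\mathbf{G}\in\C^{M\times K}$ holds the channel coefficients of $M\ge2$ ports on $K$ subcarriers. It is known to the receiver.

\begin{definition}[Rayleigh SFG]
The SFG is \emph{Rayleigh} if its entries are jointly circularly symmetric complex Gaussian with zero mean and $\E|G_{m,k}|^2=1$. It has \emph{i.i.d.\ ports} if, in addition, its rows are independent with a common covariance matrix $\mathbf{R}$. The frequency correlation $\mathbf{R}$ may be any positive semidefinite matrix with unit diagonal.
\end{definition}

After normalization, the multipath model of~\cite{dong} is
\begin{equation}
G_{m,k}=\frac1{\sqrt L}\sum_{l=1}^L\alpha_l\,e^{j(\omega_k+\omega_c)(r_m\cos\theta_l/c+\tau_l)},
\label{eq:model}
\end{equation}
with independent $\alpha_l\sim\mathcal{CN}(0,1)$. It is Rayleigh for every fixed choice of angles $\theta_l$, delays $\tau_l$ and port positions $r_m$, including the frequency dependence of the array manifold.

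The assumption of i.i.d.\ ports is more restrictive. It describes rich scattering in which $\cos\theta$ is uniform and independent of the delay, the ports are half a wavelength apart, and beam squint is neglected. The power delay profile remains arbitrary. We use this assumption only in Sections~IV-A and~IV-B and in Section~V.

\subsection{Spatial Equalization}
With antennas on the ports $\mathcal{I}\subset[M]$ and maximum ratio combining, the gain of subcarrier $k$ is
\begin{equation}
\rho_k(\mathcal{I})=\sum_{m\in\mathcal{I}}|G_{m,k}|^2 .
\end{equation}
Given a threshold $t>0$, the subcarrier is \emph{faded} if $\rho_k(\mathcal{I})<t$. The optimal value of SE is
\begin{equation}
V_N=\max_{|\mathcal{I}|=N}\ \min_{k\in[K]}\ \rho_k(\mathcal{I}),
\label{eq:SE}
\end{equation}
and an outage is the event $V_N<t$. For i.i.d.\ ports and a fixed array of size $N$, $\Pp(\rho_k(\mathcal{I})\ge t)$ equals
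\begin{equation}
Q_N(t)=e^{-t}\sum_{i=0}^{N-1}\frac{t^i}{i!}.
\end{equation}
Put $\phi_N(t)=-\ln Q_N(t)$. Its derivative $\frac{t^{N-1}}{(N-1)!}\big/\sum_{i<N}\frac{t^i}{i!}$ is nondecreasing. Hence $\phi_N$ is convex and increases from $\phi_N(0)=0$ to infinity. Also $\phi_N(t)\sim t^N/N!$ as $t\to0$.

\section{Correlation Inequality for Deep Fades}
\subsection{Comparison with Independent Subcarriers}
\begin{theorem}[Convex Order]
\label{thm:convex}
Let $\bx_1,\dots,\bx_K$ be jointly circularly symmetric complex Gaussian vectors with zero mean. Assume that each $\bx_k$ has a diagonal covariance matrix; the cross-covariances are arbitrary. Let $\tilde\bx_1,\dots,\tilde\bx_K$ be independent, with $\tilde\bx_k$ distributed as $\bx_k$. Let $f_1,\dots,f_K$ be real nondecreasing functions such that each $f_k(|\bx_k|^2)$ is integrable. Then, for every convex $\psi:\R\to\R$,
\begin{equation}
\E\,\psi\Big(\sum_{k=1}^Kf_k(|\bx_k|^2)\Big)\ \ge\ \E\,\psi\Big(\sum_{k=1}^Kf_k(|\tilde\bx_k|^2)\Big).
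\label{eq:convex}
\end{equation}
\end{theorem}

\textit{Proof}: Each increasing event is encoded by an ideal of polynomials, and probabilities are replaced by weighted dimensions. Correlating the vectors $\bx_k$ then means imposing linear relations on the variables, and the effect of each relation on dimensions is bounded by rank and nullity. Finally, polynomials of high degree in an ideal concentrate on the event that it encodes. The algebraic step uses the reduction to the diagonal~\cite{serre} and an elementary Hilbert series estimate of the type used in~\cite{froberg}. The concentration step is a simple form of the forbidden-region phenomenon for partial Bergman kernels~\cite{shiffman,ross}. Appendix~\ref{app:convex} gives a self-contained proof.\hfill$\blacksquare$

\begin{corollary}[Product Bound]
\label{cor:product}
For every Rayleigh SFG, every fixed set of ports $\mathcal{I}$ and all thresholds $t_1,\dots,t_K$,
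\begin{equation}
\Pp\big(\rho_k(\mathcal{I})\ge t_k\ \forall k\big)\ \ge\ \prod_{k=1}^K\Pp\big(\rho_k(\mathcal{I})\ge t_k\big).
\label{eq:product}
\end{equation}
In particular, $\Pp(\min_k|G_{m,k}|^2\ge t)\ge e^{-Kt}$ at every port.
\end{corollary}

\textit{Proof}: Let $\bx_k$ be the vector $(G_{m,k})_{m\in\mathcal{I}}$ written in an orthonormal eigenbasis of its own covariance matrix. Then $\bx_k$ has diagonal covariance and $\rho_k(\mathcal{I})=\|\bx_k\|^2$. Apply Theorem~\ref{thm:convex} with $f_k(\mathbf{y})=1\{\sum_ly_l\ge t_k\}$ and $\psi(u)=(u-K+1)_+$.\hfill$\blacksquare$

The same choice of $\bx_k$ shows that the number of faded subcarriers and the rate $\sum_k\log(1+\mathrm{SNR}\,\rho_k)$ are smallest in the convex order when the subcarriers are independent. Frequency correlation leaves their means unchanged and spreads their distributions. It thus makes both very good and very bad arrays more likely, and a FAS can exploit the good ones.

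\begin{remark}[Circular Symmetry Is Needed]
Let $X_1,X_2$ be independent real standard Gaussian variables, $X_3=(X_1-X_2)/\sqrt2$, and $A=\{|X_1|\ge a,|X_2|\ge a\}$. Then $\Pp(A\mid X_3=0)=\Pp(|X_1|\ge\sqrt2a)$ has order $e^{-a^2}/a$, whereas $\Pp(A)$ has order $e^{-a^2}/a^2$. For large $a$ and sufficiently small $\delta>0$, it follows that $\Pp(A,|X_3|\ge\delta)<\Pp(A)\Pp(|X_3|\ge\delta)$. So the real analogue of \eqref{eq:product} fails.
\end{remark}

\subsection{Fixed Total Path Energy}
For one antenna, there is also a bound conditional on the total energy of the paths.

\begin{theorem}[Uncovered Measure]
\label{thm:plank}
Let $\mathbf{u}_1,\dots,\mathbf{u}_K$ be unit vectors in $\C^n$, and let $t_k\ge0$ satisfy $\sum_kt_k<1$. If $\bz$ is uniform on the unit sphere of $\C^n$, then
\begin{equation}
\Pp\big(|\mathbf{u}_k^H\bz|^2\ge t_k\ \forall k\big)\ \ge\ \Big(1-\sum_{k=1}^Kt_k\Big)^{n-1}.
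\label{eq:plank}
\end{equation}
Equality holds when the $\mathbf{u}_k$ are orthonormal.
\end{theorem}

\textit{Proof}: See Appendix~\ref{app:plank}.\hfill$\blacksquare$

Ball's theorem~\cite{ball} states that the event in \eqref{eq:plank} is nonempty when $\sum_kt_k\le1$. It follows from \eqref{eq:plank} by compactness. For equal $t_k$, the right side also appears in Gray's formula for thin tubes around smooth projective hypersurfaces~\cite{gray}. In the model \eqref{eq:model}, conditionally on $\sum_l|\alpha_l|^2=P>Kt$, a port has no fade with probability at least $(1-Kt/P)^{L-1}$, whatever the angles and delays.

\section{Spatial Equalization in the Worst Case}
\subsection{Worst-Case Value}
Define $t^\star=t^\star(M,K,N)$ as the unique solution of
\begin{equation}
Q_N(t^\star)^K=M^{-N}.
\end{equation}

\begin{theorem}[Worst-Case Value]
\label{thm:value}
For every $N\ge1$ and $\varepsilon\in(0,1)$ there is $M_0=M_0(N,\varepsilon)$ such that the following holds for all $M\ge M_0$ and all $K\ge1$. Every Rayleigh SFG with i.i.d.\ ports satisfies
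\begin{equation}
\Pp\big(V_N<(1-\varepsilon)t^\star\big)\le\exp(-M^{\varepsilon/4}).
\label{eq:lower}
\end{equation}
If $\mathbf{R}=\bI_K$, then also
\begin{equation}
\Pp\big(V_N\ge(1+\varepsilon)t^\star\big)\le M^{-\varepsilon N}.
\label{eq:upper}
\end{equation}
\end{theorem}

Corollary~\ref{cor:product} shows that the expected number of fade-free arrays is large below $t^\star$. This alone does not prove \eqref{eq:lower}. The arrays overlap, and the expectation might come from exceptional ports that almost never occur among the $M$ available ones. The next lemma rules this out.

\begin{lemma}[First Moment Suffices]
\label{lem:first}
For every $N\ge1$ and $\varepsilon\in(0,1)$ there is $M_0(N,\varepsilon)$ with the following property. Consider a Rayleigh SFG with $M\ge M_0$ i.i.d.\ ports and any $K$ and $\mathbf{R}$, and put $p(t)=\Pp(\min_k\rho_k([N])\ge t)$. If $p(t)\ge M^{-(1-\varepsilon)N}$, then $\Pp(V_N<t)\le\exp(-M^{\varepsilon/4})$.
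\end{lemma}

\textit{Proof}: The gains $\rho_k$ are unchanged by a unitary mixing of the $N$ antennas. This invariance allows the rarity of a good array to be shared equally among its ports. See Appendix~\ref{app:first}.\hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm:value}}: By convexity, $K\phi_N((1-\varepsilon)t^\star)\le(1-\varepsilon)N\ln M$. Corollary~\ref{cor:product} therefore gives $p((1-\varepsilon)t^\star)\ge M^{-(1-\varepsilon)N}$, and Lemma~\ref{lem:first} gives \eqref{eq:lower}. Likewise, $K\phi_N((1+\varepsilon)t^\star)\ge(1+\varepsilon)N\ln M$. If $\mathbf{R}=\bI_K$, then $p(t)=Q_N(t)^K$, and a union bound over at most $M^N$ arrays gives \eqref{eq:upper}.\hfill$\blacksquare$

For fixed $N$ and $K/\ln M\to\infty$, we have
\begin{equation}
t^\star\sim\Big(\frac{N\cdot N!\,\ln M}{K}\Big)^{1/N}.
\label{eq:asym}
\end{equation}
At this threshold a fixed array has about $N\ln M$ faded subcarriers on average. Thus optimal selection clears the whole band up to this mean number of fades, regardless of how the fades are correlated.

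\subsection{Number of Antennas}
Let $P_N^\star(t)$ be the supremum of $\Pp(V_N<t)$ over all Rayleigh SFGs with $M$ i.i.d.\ ports and $K$ subcarriers. The upper bounds below need only \emph{block scanning}: form $\lfloor M/N\rfloor$ disjoint arrays and keep the best. This takes $\mathcal{O}(MK)$ operations.

\begin{theorem}[Finite-Size Bounds]
\label{thm:finite}
For i.i.d.\ ports, the following statements hold.
\begin{enumerate}
\item $P_1^\star(t)=(1-e^{-Kt})^M$, and $\mathbf{R}=\bI_K$ attains it.
\item For $1\le N\le M$,
\begin{equation*}
1-\tbinom MNQ_N(t)^K\le P_N^\star(t)\le\big(1-Q_N(t)^K\big)^{\lfloor M/N\rfloor}.
\end{equation*}
\item Let $0<t<1$ and $0<\delta\le1/2$. Let $N_0$ be the least $N\ge1$ with $K\phi_N(t)\le(N+1)\ln M$, and assume that
\begin{equation}
\lfloor M/(N_0+1)\rfloor\ge M^t\ln(1/\delta).
\label{eq:enough}
\end{equation}
Then the least $N$ with $P_N^\star(t)\le\delta$ is $N_0$ or $N_0+1$.
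\end{enumerate}
\end{theorem}

\textit{Proof}: Disjoint arrays are independent, and by Corollary~\ref{cor:product} each is fade-free with probability at least $Q_N(t)^K$. This proves the upper bound in 2). It is an equality for $N=1$ and $\mathbf{R}=\bI_K$, which proves 1). The lower bound in 2) is the union bound for $\mathbf{R}=\bI_K$.

For 3), if $N<N_0$ then $\binom MNQ_N(t)^K<1/M$, so $P_N^\star(t)>1/2$. Comparing Poisson tails term by term gives $1-Q_{N+1}(t)\le\frac t{N+1}(1-Q_N(t))$. Since $u\mapsto-\ln(1-u)$ is increasing, convex and zero at zero, we get $\phi_{N+1}(t)\le\frac t{N+1}\phi_N(t)$. Hence $Q_{N_0+1}(t)^K\ge M^{-t}$. Now 2) and \eqref{eq:enough} give $P_{N_0+1}^\star(t)\le\delta$.\hfill$\blacksquare$

\begin{remark}[Cost of Avoiding the MILP]
Fix $N$, and let $M\to\infty$ and $K/\ln M\to\infty$. At $t=(1-\varepsilon)N^{-1/N}t^\star$ we have $K\phi_N(t)=((1-\varepsilon)^N+o(1))\ln M$. So block scanning reaches this gain with probability tending to one, for every $\mathbf{R}$. Since $N^{-1/N}\ge3^{-1/3}$, its guarantee is asymptotically within $1.6$~dB of the worst-case value of the exact optimizer.
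\end{remark}

\subsection{Correlated Ports}
We use the Gaussian form of the geometric Brascamp--Lieb inequality~\cite{barthe,chen}. The complex version follows from the real one by identifying $\C^n$ with $\R^{2n}$.

\begin{lemma}[Brascamp--Lieb]
\label{lem:BL}
Let $\bz\sim\mathcal{CN}(\mathbf{0},\bI_n)$. Let $\mathbf{A}_1,\dots,\mathbf{A}_S$ be matrices with orthonormal rows, and let $c_i\ge0$ satisfy $\sum_ic_i\mathbf{A}_i^H\mathbf{A}_i\preceq\bI_n$. Then, for all sets $B_i$,
\begin{equation}
\Pp(\mathbf{A}_i\bz\in B_i\ \forall i)\le\prod_{i:c_i>0}\Pp(\mathbf{A}_i\bz\in B_i)^{c_i}.
\end{equation}
\end{lemma}

Fix candidate arrays $\mathcal{I}_1,\dots,\mathcal{I}_S$ of size $N$. Let $\mathbf{C}$ be the joint covariance matrix of the vectors $\operatorname{vec}(\mathbf{G}_{\mathcal{I}_i})$, and let $\mathbf{C}_1,\dots,\mathbf{C}_S$ be its diagonal blocks. Let $\Lambda\in[1,S]$ be the least number such that $\mathbf{C}\preceq\Lambda\operatorname{blkdiag}\{\mathbf{C}_1,\dots,\mathbf{C}_S\}$.

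\begin{theorem}[Correlated Ports]
\label{thm:ports}
Every Rayleigh SFG satisfies
\begin{equation}
\Pp(V_N<t)\le\prod_{i=1}^S\Big(1-\prod_{k=1}^K\Pp\big(\rho_k(\mathcal{I}_i)\ge t\big)\Big)^{1/\Lambda}.
\end{equation}
In particular, with the $M$ single ports as candidates,
\begin{equation}
\Pp(V_1<t)\le(1-e^{-Kt})^{M/\Lambda}.
\label{eq:eff}
\end{equation}
\end{theorem}

\textit{Proof}: Write $\operatorname{vec}(\mathbf{G}_{\mathcal{I}_i})=\mathbf{T}_i\bz$ with $\bz$ standard. Let the rows of $\mathbf{A}_i$ be an orthonormal basis of the row space of $\mathbf{T}_i$. The definition of $\Lambda$ says that $\|\sum_i\mathbf{T}_i^H\mathbf{a}_i\|^2\le\Lambda\sum_i\|\mathbf{T}_i^H\mathbf{a}_i\|^2$ for all vectors $\mathbf{a}_i$. Equivalently, $\sum_i\mathbf{A}_i^H\mathbf{A}_i\preceq\Lambda\bI$. The event that $\mathcal{I}_i$ has a fade depends only on $\mathbf{A}_i\bz$. Apply Lemma~\ref{lem:BL} to these events with $c_i=1/\Lambda$, and then apply Corollary~\ref{cor:product}.\hfill$\blacksquare$

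The ratio $M/\Lambda$ is an effective number of ports. Suppose that the covariance is a Kronecker product of a spatial and a frequency correlation matrix. Then $\Lambda$ in \eqref{eq:eff} is the largest eigenvalue of the spatial factor. If $\cos\theta$ is uniform and the port spacing $W/M$ is at most half the wavelength $\lambda$, Parseval's identity gives $\Lambda\le M\lambda/(2W)$. The outage is then at most $(1-e^{-Kt})^{2W/\lambda}$ for every power delay profile.

Some dependence on the port correlation is unavoidable. Let every row of $\mathbf{G}$ be a cyclic shift of one vector with independent entries, so that moving the antenna only shifts the fades, as described in~\cite{dong}. Then $\Lambda=M$, and \eqref{eq:eff} holds with equality.

\section{Numerical Results}
Table~\ref{tab} evaluates the closed-form bounds for $M=128$ i.i.d.\ ports, $K=128$ and $t=1/2$. No simulation is involved, and the entries hold for every $\mathbf{R}$. The third and fourth columns are lower bounds on the probability that a fixed array has no fade. The last column is the upper bound of Theorem~\ref{thm:finite}. With three antennas the union bound gives no information, while the product bound certifies an outage below $10^{-3}$.

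\begin{table}[t]
\centering
\caption{Bounds for i.i.d.\ ports with $M=K=128$ and $t=1/2$}
\label{tab}
\begin{tabular}{ccccc}
\hline
$N$ & Mean fades & Union & Product & Outage bound\\ \hline
2 & $11.5$ & void & $5.6\times10^{-6}$ & $\approx1$\\
3 & $1.84$ & void & $0.156$ & $7.9\times10^{-4}$\\
4 & $0.224$ & $0.776$ & $0.799$ & $<10^{-22}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
Under Rayleigh fading, independent subcarriers minimize the probability that a given array has no deep fade, among all space-frequency covariances with the same per-subcarrier marginals. For i.i.d.\ ports they are also the worst case of spatial equalization: exactly for one antenna, and asymptotically in the number of ports for any fixed number of antennas. Three questions are left open: (i) whether they are exactly the worst case for $N\ge2$ and finite $M$; (ii) the sharp value when $N$ grows with $M$, which our proof does not give because its $M_0$ grows very quickly with $N$; and (iii) the sharp value for correlated ports, where we have only Theorem~\ref{thm:ports}.

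\appendices
\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}
\subsection{Preliminary}
Discard entries of zero variance and absorb the other variances into the $f_k$. We can then write $\bx_k=\mathbf{V}_k\bz$, where $\bz\sim\mathcal{CN}(\mathbf{0},\bI_n)$ and $\mathbf{V}_k$ has orthonormal rows. Complete $\mathbf{V}_k$ to a unitary matrix $\bU_k$, and let $f_k$ ignore the added coordinates. So we may assume that $\bx_k=\bU_k\bz$.

For integrable variables $Y,\tilde Y$ with equal means, the inequality $\E\psi(Y)\ge\E\psi(\tilde Y)$ holds for all convex $\psi$ if and only if
\begin{equation}
\E(Y-b)_+\ge\E(\tilde Y-b)_+
\label{eq:stop}
\end{equation}
for all real $b$~\cite[Sec.~3.A]{shaked}. The two sums in \eqref{eq:convex} have equal means, and \eqref{eq:stop} is preserved under $L^1$ limits. By truncating and rounding the $f_k$, and then shifting them and applying a common positive scale, we may assume that they take finitely many nonnegative integer values. Writing each $f_k$ as a sum of indicators, we obtain
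\begin{equation}
\begin{aligned}
Y&=\sum_{i=1}^D1\{|\bU_{k(i)}\bz|^2\in E_i\},\\
\tilde Y&=\sum_{i=1}^D1\{|\tilde\bx_{k(i)}|^2\in E_i\}.
\end{aligned}
\end{equation}
Here each $E_i\subset\R_+^n$ is increasing, that is, $E_i+\R_+^n\subset E_i$. Both sides of \eqref{eq:stop} are linear in $b$ between consecutive integers, and they agree for $b\le0$ and $b\ge D$. We therefore fix an integer $b$ with $1\le b<D$.

The boundary of $E_i$ in $\R_+^n$ has Lebesgue measure zero. Indeed, if $\mathbf{y}$ lies in the closure of $E_i$, then $\mathbf{y}+a(1,\dots,1)$ lies in its interior for every $a>0$. Each line parallel to $(1,\dots,1)$ thus meets the boundary at most once.

\subsection{Counting Dimensions}
Fix $s>0$ and put $\xi=s/(1+s)$. For a graded vector space $\mathcal{N}=\bigoplus_{d\ge0}\mathcal{N}_d$, let
\begin{equation}
H(\mathcal{N})=\sum_{d\ge0}\xi^d\dim\mathcal{N}_d .
\end{equation}
All dimensions below grow polynomially in $d$, so these series converge.

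Let $\boldsymbol\beta_1,\dots,\boldsymbol\beta_K\in\mathbb{Z}_{\ge0}^n$ have independent entries, each equal to $a$ with probability $(1-\xi)\xi^a$. Define
\begin{equation}
Y_s=\sum_{i=1}^D1\{\boldsymbol\beta_{k(i)}/s\in E_i\}.
\end{equation}
As $s\to\infty$, the entries of the $\boldsymbol\beta_k/s$ converge in law to independent unit exponential variables. Since the boundaries of the $E_i$ are null, $Y_s$ converges in law to $\tilde Y$.

Let $\mathcal{R}=\C[z_1,\dots,z_n]$, graded by degree, and set
\begin{equation}
\mathfrak{a}_i=\operatorname{span}\{(\bU_{k(i)}\bz)^{\boldsymbol\gamma}:\boldsymbol\gamma\in\mathbb{Z}_{\ge0}^n,\ \boldsymbol\gamma/s\in E_i\}.
\end{equation}
The entries of $\bU_{k(i)}\bz$ form a coordinate system and $E_i$ is increasing. Hence $\mathfrak{a}_i$ is a homogeneous ideal, and
\begin{equation}
(1-\xi)^n\sum_{i=1}^DH(\mathfrak{a}_i)=\E Y_s .
\label{eq:mean}
\end{equation}
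Let $\mathbf{v}_i=(1,i,\dots,i^{b-1})^T$ for $i\in[D]$. Any $b$ of these vectors are linearly independent. Define the graded space
\begin{equation}
\mathcal{K}=\Big\{(p_1,\dots,p_D)\in\bigoplus_i\mathfrak{a}_i:\sum_ip_i\mathbf{v}_i=\mathbf{0}\Big\}.
\end{equation}

\begin{lemma}
\label{lem:dim}
$(1-\xi)^nH(\mathcal{K})\ge\E(Y_s-b)_+$.
\end{lemma}

\textit{Proof}: Let $\mathcal{Q}=\mathcal{R}^b/\sum_i\mathfrak{a}_i\mathbf{v}_i$. Rank and nullity in each degree, together with \eqref{eq:mean} and $H(\mathcal{R})=(1-\xi)^{-n}$, give
\begin{equation}
(1-\xi)^nH(\mathcal{K})=\E Y_s-b+(1-\xi)^nH(\mathcal{Q}).
\label{eq:nullity}
\end{equation}

We compare $\mathcal{Q}$ with its counterpart for independent vectors. Let $\tilde{\mathcal{R}}$ be the polynomial ring in $K$ separate blocks $\mathbf{w}_1,\dots,\mathbf{w}_K$ of $n$ variables. Let $\tilde{\mathfrak{a}}_i$ be the ideal spanned by the monomials $\prod_k\mathbf{w}_k^{\boldsymbol\gamma_k}$ with $\boldsymbol\gamma_{k(i)}/s\in E_i$, and let $\tilde{\mathcal{Q}}=\tilde{\mathcal{R}}^b/\sum_i\tilde{\mathfrak{a}}_i\mathbf{v}_i$. This quotient splits into one summand for each monomial. If a monomial lies in exactly $y$ of the ideals, its summand is $\C^b$ modulo $y$ of the vectors $\mathbf{v}_i$, which has dimension $(b-y)_+$. Therefore
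\begin{equation}
(1-\xi)^{Kn}H(\tilde{\mathcal{Q}})=\E(b-Y_s)_+ .
\label{eq:indep}
\end{equation}

The substitution $\mathbf{w}_k\mapsto\bU_k\bz$ maps $\tilde{\mathcal{R}}$ onto $\mathcal{R}$ and $\tilde{\mathfrak{a}}_i$ onto $\mathfrak{a}_i$. Its kernel is generated by $(K-1)n$ linear forms, namely the entries of $\mathbf{w}_k-\bU_k\bU_1^H\mathbf{w}_1$ for $k\ge2$. So $\mathcal{Q}$ is obtained from $\tilde{\mathcal{Q}}$ by taking the quotient by these forms, one at a time. For a graded module $\mathcal{N}$ and a linear form $\ell$,
\begin{equation}
\dim(\mathcal{N}/\ell\mathcal{N})_d\ge\dim\mathcal{N}_d-\dim\mathcal{N}_{d-1},
\end{equation}
and hence $H(\mathcal{N}/\ell\mathcal{N})\ge(1-\xi)H(\mathcal{N})$. Applying this $(K-1)n$ times and using \eqref{eq:indep}, we obtain
\begin{equation}
(1-\xi)^nH(\mathcal{Q})\ge\E(b-Y_s)_+ .
\end{equation}
Insert this in \eqref{eq:nullity} and use $y-b+(b-y)_+=(y-b)_+$.\hfill$\blacksquare$

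\subsection{From Dimensions to Probabilities}
Give $\mathcal{R}$ the inner product $\langle p,q\rangle=\E\,p(\bz)\overline{q(\bz)}$, and give $\mathcal{R}^D$ the direct sum inner product. For every unitary $\bU$, the polynomials $(\bU\bz)^{\boldsymbol\gamma}/\sqrt{\boldsymbol\gamma!}$ are an orthonormal basis of $\mathcal{R}$. For a graded subspace $\mathcal{V}\subset\mathcal{R}^D$, define the $D\times D$ matrix
\begin{equation}
\mathbf{B}_{\mathcal{V}}(\bz)=e^{-s\|\bz\|^2}\sum_{\mathbf{p}}\mathbf{p}(\sqrt s\,\bz)\,\mathbf{p}(\sqrt s\,\bz)^H,
\end{equation}
where $\mathbf{p}$ runs over a homogeneous orthonormal basis of $\mathcal{V}$. The sum does not depend on the choice of this basis. By extending a basis, $\mathcal{V}\subset\mathcal{V}'$ implies $\mathbf{B}_{\mathcal{V}}\preceq\mathbf{B}_{\mathcal{V}'}$. The exponential series gives $\mathbf{B}_{\mathcal{R}^D}=\bI_D$.

If $\mathbf{p}$ is homogeneous of degree $d$ and has unit norm, rescaling the Gaussian integral gives
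\begin{equation*}
\E\big[e^{-s\|\bz\|^2}\|\mathbf{p}(\sqrt s\,\bz)\|^2\big]=\frac{s^d}{(1+s)^{d+n}}=(1-\xi)^n\xi^d .
\end{equation*}
Write $\mathbf{B}_s=\mathbf{B}_{\mathcal{K}}$. Summing over a basis of $\mathcal{K}$ yields
\begin{equation}
\E\tr\mathbf{B}_s(\bz)=(1-\xi)^nH(\mathcal{K}).
\label{eq:trace}
\end{equation}
The matrix $\mathbf{B}_s(\bz)$ has three further properties.
\begin{enumerate}
\item $\mathbf{0}\preceq\mathbf{B}_s(\bz)\preceq\bI_D$.
\item Its range lies in $\mathcal{C}=\{\mathbf{c}\in\C^D:\sum_ic_i\mathbf{v}_i=\mathbf{0}\}$, because every element of $\mathcal{K}$ takes its values in $\mathcal{C}$.
\item Since $\mathcal{K}\subset\bigoplus_i\mathfrak{a}_i$, we have, with $\mathbf{y}=|\bU_{k(i)}\bz|^2$,
\begin{equation}
[\mathbf{B}_s(\bz)]_{i,i}\le\sum_{\boldsymbol\gamma/s\in E_i}\ \prod_{l=1}^ne^{-sy_l}\frac{(sy_l)^{\gamma_l}}{\gamma_l!}.
\label{eq:poisson}
\end{equation}
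\end{enumerate}

\subsection{Passing to the Limit}
Let $s\to\infty$ through the integers. Fix $\bz$ such that no $|\bU_{k(i)}\bz|^2$ lies on the boundary of $E_i$; this holds almost surely. Let $T=\{i:|\bU_{k(i)}\bz|^2\in E_i\}$, so that $|T|=Y$.

The right side of \eqref{eq:poisson} is the probability that a vector of independent Poisson variables with mean $s\mathbf{y}$, divided by $s$, lies in $E_i$. By Chebyshev's inequality it tends to zero for $i\notin T$. Let $\mathbf{B}$ be any limit point of the bounded sequence $\mathbf{B}_s(\bz)$. Then $\mathbf{0}\preceq\mathbf{B}\preceq\bI_D$, and the diagonal entries of $\mathbf{B}$ outside $T$ vanish. By positivity the corresponding rows vanish. So the range of $\mathbf{B}$ lies in the space of vectors of $\mathcal{C}$ supported on $T$, which has dimension $(|T|-b)_+$. Hence
\begin{equation}
\limsup_{s\to\infty}\tr\mathbf{B}_s(\bz)\le(Y-b)_+ .
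\end{equation}
The traces are bounded by $D$. The reverse Fatou lemma, \eqref{eq:trace} and Lemma~\ref{lem:dim} now give
\begin{equation*}
\begin{aligned}
\E(Y-b)_+&\ge\limsup_{s\to\infty}\E\tr\mathbf{B}_s(\bz)\\
&\ge\lim_{s\to\infty}\E(Y_s-b)_+=\E(\tilde Y-b)_+ .
\end{aligned}
\end{equation*}
This is \eqref{eq:stop}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:plank}}
\label{app:plank}
We keep the inner product of Appendix~\ref{app:convex}. For large $d$, put $a_k=\lceil t_kd\rceil$, and let $\mathcal{V}\subset\mathcal{R}_d$ consist of the multiples of $\prod_k(\mathbf{u}_k^H\bz)^{a_k}$. Then $\dim\mathcal{V}=\dim\mathcal{R}_{d-\sum_ka_k}$. On the unit sphere define $F_d(\bz)=d!\sum_p|p(\bz)|^2$, where $p$ runs over an orthonormal basis of $\mathcal{V}$.

The corresponding sum for all of $\mathcal{R}_d$ is $\|\bz\|^{2d}=1$, so $0\le F_d\le1$. For $p\in\mathcal{R}_d$ of unit norm, the spherical mean of $|p|^2$ is $(n-1)!/(d+n-1)!$. Therefore
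\begin{equation}
\E F_d=\frac{\dim\mathcal{V}}{\dim\mathcal{R}_d}\longrightarrow\Big(1-\sum_kt_k\Big)^{n-1}.
\end{equation}
For each $k$, the space $\mathcal{V}$ is contained in the space of degree-$d$ multiples of $(\mathbf{u}_k^H\bz)^{a_k}$. Use monomials in a unitary coordinate system whose first coordinate is $\mathbf{u}_k^H\bz$. With $y=|\mathbf{u}_k^H\bz|^2$, this gives
\begin{equation}
F_d(\bz)\le\sum_{a\ge a_k}\binom day^a(1-y)^{d-a},
\end{equation}
which tends to zero if $y<t_k$. So $\limsup_dF_d$ is at most the indicator of the event in \eqref{eq:plank}, and the reverse Fatou lemma proves the inequality.

For orthonormal $\mathbf{u}_k$, take them as coordinate vectors. The vector $|\bz|^2$ is uniform on the standard simplex. The event is a translate of this simplex scaled by $1-\sum_kt_k$, so equality holds.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:first}}
\label{app:first}
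\subsection{Preliminary}
The rows of $\mathbf{G}$ can be generated as independent standard complex Gaussian rows multiplied on the right by a fixed $K\times K$ matrix $\mathbf{T}$. Let $\Gamma$ be the set of $\bX\in\C^{N\times K}$ such that every column of $\bX\mathbf{T}$ has squared norm at least $t$. If $\bZ\in\C^{N\times K}$ is standard Gaussian, then $p(t)=\Pp(\bZ\in\Gamma)$. Moreover, $\bU\Gamma=\Gamma$ for every unitary $N\times N$ matrix $\bU$.

Draw $N$ independent pools, each of $m$ independent standard rows. Let $q_0$ be the probability that a matrix in $\Gamma$ can be formed by taking its $i$-th row from the $i$-th pool for every $i$. We first show that a small $q_0$ forces $\Gamma$ to be covered by rare events on subsets of rows. This is an elementary statement of the expectation-threshold type~\cite{kahn}, and similar decompositions are used for $U$-statistics~\cite{latala}. We then show that an invariant set with such a cover has probability not much larger than $m^{-N}$.

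\subsection{Covering by Rare Events}
\begin{lemma}
\label{lem:cover}
If $q_0<2^{-N^2}$, there are sets $B_J\subset\C^{|J|\times K}$, for $\varnothing\ne J\subset[N]$, such that $\Pp(\bZ_J\in B_J)\le m^{-|J|}$ and every $\bX\in\Gamma$ has $\bX_J\in B_J$ for some $J$.
\end{lemma}

\textit{Proof}: For prescribed rows $\bX_J$, let $q_J(\bX_J)$ be the probability that they can be completed to a matrix in $\Gamma$ from the pools outside $J$. Thus $q_\varnothing=q_0$, and $q_{[N]}$ is the indicator of $\Gamma$. Put $\theta_a=2^{-N(N-a)}$. Let $B_J$ consist of those $\bX_J$ for which
\begin{equation}
q_J(\bX_J)\ge\theta_{|J|},\qquad q_I(\bX_I)<\theta_{|I|}\quad\forall I\subsetneq J .
\label{eq:minimal}
\end{equation}
For $\bX\in\Gamma$, the first inequality holds at $J=[N]$ and fails at $J=\varnothing$. A minimal $J$ at which it holds is nonempty and has $\bX_J\in B_J$.

Fix $J\ne\varnothing$. For $I\subset J$, let $C_I(\bX_I)$ be the number of ways to extend $\bX_I$ to an element of $B_J$ from the pools in $J\setminus I$. We prove by downward induction on $|I|$ that $\E C_I(\bX_I)\le1$ for all $\bX_I$. This is clear for $I=J$.

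Let $I\subsetneq J$, and suppose that $\nu=\E C_I(\bX_I)>1$. Classify pairs of extensions by the set of pools in which they choose the same member. Pairs with no common choice contribute at most $\nu^2$ to $\E C_I^2$. By the induction hypothesis, each of the other classes contributes at most $\nu$. Thus
\begin{equation}
\Pp(C_I>0)\ge\frac{\nu^2}{\nu^2+(2^N-1)\nu}\ge2^{-N}.
\end{equation}
When an extension exists, take the first one in a fixed order. The pools outside $J$ are independent of it, and by \eqref{eq:minimal} they complete it with probability at least $\theta_{|J|}$. Hence $q_I(\bX_I)\ge2^{-N}\theta_{|J|}\ge\theta_{|I|}$. But $\nu>0$ means that $\bX_I$ is part of an element of $B_J$, so this contradicts \eqref{eq:minimal}. The induction is complete, and the case $I=\varnothing$ reads $m^{|J|}\Pp(\bZ_J\in B_J)\le1$.\hfill$\blacksquare$

\subsection{Consequence of Unitary Invariance}
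\begin{lemma}
\label{lem:invariant}
For every $\eta>0$ there is a constant $C(N,\eta)$ such that, whenever the conclusion of Lemma~\ref{lem:cover} holds,
\begin{equation}
\Pp(\bZ\in\Gamma)\le C(N,\eta)\,m^{-N/(1+\eta)} .
\end{equation}
\end{lemma}

\textit{Proof}: Choose a finite set $\mathcal{U}$ of unitary $N\times N$ matrices that is $\eta/(2N)$-dense in operator norm. Call a family $\mathcal{A}$ of pairs $(\bU,J)$, with $\bU\in\mathcal{U}$ and $\varnothing\ne J\subset[N]$, \emph{complete} if every $\bU\in\mathcal{U}$ occurs in it. The number $C(N,\eta)$ of complete families depends only on $N$ and $\eta$. If $\bZ\in\Gamma$, then $\bU\bZ\in\Gamma$ for every $\bU\in\mathcal{U}$. So for some complete $\mathcal{A}$,
\begin{equation}
\bU_J\bZ\in B_J\qquad\forall(\bU,J)\in\mathcal{A}.
\label{eq:family}
\end{equation}
It suffices to bound the probability of \eqref{eq:family} by $m^{-N/(1+\eta)}$ for each fixed complete $\mathcal{A}$.

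For $a=(\bU,J)$ put $\mathbf{D}_a=\bU_J^H\bU_J/|J|$. Let $\mathbf{S}\succeq\mathbf{0}$ be an $N\times N$ matrix of unit trace. There is a unitary $\bU'$ such that all diagonal entries of $\bU'\mathbf{S}\bU'^H$ equal $1/N$: diagonalize $\mathbf{S}$ and then apply the discrete Fourier transform. For the nearest $\bU\in\mathcal{U}$, all diagonal entries of $\bU\mathbf{S}\bU^H$ are at most $(1+\eta)/N$. By completeness, $\tr(\mathbf{S}\mathbf{D}_a)\le(1+\eta)/N$ for some $a\in\mathcal{A}$.

This holds for every such $\mathbf{S}$. By the minimax theorem, there is a probability vector $(w_a)_{a\in\mathcal{A}}$ with
\begin{equation}
\sum_{a\in\mathcal{A}}w_a\mathbf{D}_a\preceq\frac{1+\eta}N\,\bI_N .
\end{equation}
The numbers $c_a=Nw_a/((1+\eta)|J|)$ then satisfy $\sum_ac_a\bU_J^H\bU_J\preceq\bI_N$. Apply Lemma~\ref{lem:BL} to $\operatorname{vec}(\bZ)$ with the matrices $\bI_K\otimes\bU_J$. Since $\bU_J\bZ$ has the law of $\bZ_J$, the probability of \eqref{eq:family} is at most $\prod_am^{-|J|c_a}=m^{-N/(1+\eta)}$.\hfill$\blacksquare$

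\subsection{Bounding the Outage}
Take $m=\lceil M^{1-\varepsilon/3}\rceil$ and $\eta=\varepsilon/3$. If $q_0<2^{-N^2}$, then Lemmas~\ref{lem:cover} and~\ref{lem:invariant} give
\begin{equation}
p(t)\le C(N,\varepsilon/3)\,M^{-(1-2\varepsilon/3)N}.
\end{equation}
This contradicts $p(t)\ge M^{-(1-\varepsilon)N}$ once $M$ is large in terms of $N$ and $\varepsilon$. Hence $q_0\ge2^{-N^2}$.

The $M$ ports contain $\lfloor M/(Nm)\rfloor$ disjoint collections of $N$ pools, and this number is at least $M^{\varepsilon/3}/(4N)$ for large $M$. The collections are independent, and each contains a fade-free array with probability $q_0$. Therefore
\begin{equation*}
\Pp(V_N<t)\le\exp\Big(-\frac{2^{-N^2}M^{\varepsilon/3}}{4N}\Big)\le\exp(-M^{\varepsilon/4})
\end{equation*}
for all $M\ge M_0(N,\varepsilon)$.\hfill$\blacksquare$

\end{document}
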